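# Jamming Defense Against a Resource-Replenishing Adversary with an Arbitrary Loss Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Sheng, Abernethy and Liu found the minimax channel-hopping strategy against a jammer with a replenished resource when the loss matrix is diagonal. They left general loss matrices and the gain formulation open. Under additive replenishment, we solve the game for every real matrix up to an additive constant that depends on neither the horizon nor the initial resource. We give the value in closed form and explicit strategies for both players, with no non-degeneracy assumption. The jammer switches among finitely many i.i.d. behaviors, and the value contains linear, square-root and logarithmic terms, all of whose coefficients we determine. We also extend the exact diagonal characterization to all non-negative matrices under weaker conditions on the dynamics.**

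## I. Introduction

This paper studies a user who selects a channel in each of $T$ rounds, and a jammer who pays for its attacks from a resource that is replenished over time. The user seeks the least expected loss in the worst case. Wang, Sheng, Abernethy and Liu [1] solved this problem for the loss matrix $\mathrm{diag}(c_1,\dots,c_n)$, building on the budgeted games of Abernethy and Warmuth [2]. Under structural conditions on the dynamics, their worst jammer attacks channel $j$ with probability proportional to $1/c_j$ whenever all attacks are affordable, and idles otherwise. Apart from two families reducible to the diagonal case, general interference matrices are left open in [1, Sec. IV], as is the formulation in terms of gains.

Jamming under power constraints has also been treated as a dynamic game in other models, e.g., [3], [4]. Repeated games with a limited supply of each action are studied in [5]. General games with budgets are studied in [6], with guarantees accurate to $O(\sqrt T)$.

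Since only the jammer moves the state, our game is a single-controller stochastic game [7], and is therefore related to online resource allocation. The closest result there is due to Kumar and Kleinberg [8]. They come within a constant of a linear programming (LP) bound under separation assumptions, and show that the gap is $\Theta(\sqrt T)$ for an action with zero drift. Chen et al. [9] obtain $\tilde O(\sqrt T)$ regret for online linear programming with replenishment, and an $\Omega(\sqrt T)$ bound for a degenerate instance. Both papers allow several resources. For one resource, we determine the gap to the LP bound within a constant in every case. To our knowledge, this was not previously known in the degenerate cases. Our contributions are as follows.

- For every real matrix and bounded additive replenishment, possibly random, we determine the minimax loss within a constant, uniformly in the horizon and the initial resource. Explicit strategies for both players attain this accuracy.
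- For every non-negative matrix, we characterize an exactly optimal jammer. For diagonal matrices this recovers Theorem 1 of [1] under weaker hypotheses, which admit a finite battery.

Several ingredients have precedents. Choosing an action from the ratio of resource to remaining time is the budget-ratio idea of [10]. Logarithmic reserves are used in [8], [11], and arise in the recent study [12] of trading with storage. Perturbing the solution of a relaxed problem to get a bounded optimality gap is done in [13], and heat-equation potentials for adversarial games appear in [14]. Our proofs do not rely on the results of these papers.

Section II sets up the game and Section III contains the main theorem. Section IV treats gains and lists open problems, and Section V concludes.

## II. Problem Formulation and Preliminaries

The user has actions $[m]=\{1,\dots,m\}$. The adversary has actions $[n]^0=\{0,1,\dots,n\}$, where $0$ is the null action. The loss matrix is $M\in\mathbb R^{m\times(n+1)}$. Let $\Delta$ be the set of distributions on $[n]^0$, let $u^0$ be the point mass at $0$, and put
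$$\varphi(u):=\min_i\,(Mu)_i .$$

**Initialization:** The adversary holds $s_1\ge0$ units of resource.

**For $t=1,\dots,T$:**

1) Both players see $s_t$ and all past actions.
2) Simultaneously, and possibly at random, the user picks $i_t$ and the adversary picks a feasible $j_t$. An action is *feasible* if it keeps the resource non-negative almost surely. A distribution is feasible if all actions in its support are.
3) The user loses $M_{i_tj_t}$, and the resource moves to $s_{t+1}$.

The first two assumptions below are used for the exact result.

**Assumption 1 (monotone model):** $M=[\mathbf 0\ \ \hat M]$, where $\hat M\ge0$ has no zero row. The resource stays in a fixed interval and follows $s_{t+1}=f_t(s_t,j_t)$. Each $f_t$ is non-decreasing in $s$, and $f_t(s,0)\ge\max\{0,f_t(s,j)\}$ for all $j$.

A zero row would make the game trivial. Let $\mathcal S_t$ be the set of levels at which all actions are feasible in round $t$.

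**Assumption 2 (exchange):** For $t<T$, $s\in\mathcal S_t$ and $j\in[n]$, we have $f_t(s,0)\in\mathcal S_{t+1}$ and
$$f_{t+1}(f_t(s,j),0)\ge f_{t+1}(f_t(s,0),j).$$

The closed-form result uses only the following assumption, with no condition on $M$.

**Assumption 3 (additive model):** Action $j$ adds to the resource a fresh independent copy of a random variable $\xi_j\in[-1,1]$. Moreover, $\xi_0\ge0$ and $\mathbb E\xi_0>0$.

The bound $1$ is a choice of units. The linear model of [1, Sec. III-C] is the case $\xi_j=\gamma-d_j$, with replenishment rate $\gamma>0$, costs $d_j$, and $d_0=0$.

Let $\tau=T-t+1$ be the number of remaining rounds. Write $s'$ for the next resource level and $\mathbb E_u$ for expectation when $j\sim u$. Given a function $U(s,\tau)$, bounded and Borel in $s$, define at each state $(s,\tau)$
$$\Gamma_U(u):=\varphi(u)+\mathbb E_uU(s',\tau-1)-U(s,\tau).$$
The *$U$-strategy* of the user plays a minimax strategy of the one-shot game
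$$M_{ij}+\mathbb E[U(s',\tau-1)\mid j],\qquad i\in[m],\ j\text{ feasible}.\tag{1}$$
This takes one small LP per round.

**Lemma 1:** Let $0\le\tau_0\le T$ and $\epsilon_\tau\ge0$, and put
$$C'=\sum_{\tau=\tau_0+1}^T\epsilon_\tau+\sup_s|U(s,\tau_0)|+\tau_0\max_{i,j}|M_{ij}|.$$

1) Suppose $\Gamma_U(u)\le\epsilon_\tau$ for all feasible $u$ at all states with $\tau>\tau_0$. Then using the $U$-strategy in those rounds holds the total expected loss to at most $U(s_1,T)+C'$.
2) An adversary whose choice $u$ satisfies $\Gamma_U(u)\ge-\epsilon_\tau$ at all such states forces an expected loss of at least $U(s_1,T)-C'$.

*Proof:* The second term of (1) does not depend on $i$. By the minimax theorem, (1) therefore has value $U(s,\tau)+\max_u\Gamma_U(u)$, with the maximum over feasible $u$. In case 1, the conditional expectation of the current loss plus the change in $U$ is thus at most $\epsilon_\tau$. In case 2 it is at least $-\epsilon_\tau$, whatever the user does. Summing over the rounds gives both claims. ∎

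Taking $\tau_0=0$ shows that the value $V(s,\tau)$ of the game is determined by $V(\cdot,0)=0$ and $\max_u\Gamma_V(u)=0$. The $V$-strategy and any maximizing $u$ are exactly optimal.

We will use the following form of Hoffman's error bound [15].

**Lemma 2:** Let $R\ge0$ be a maximum of finitely many affine functions on $\Delta$. If $F$ is affine and $F\ge0$ on $\{R=0\}$, then $F\ge-LR$ on $\Delta$ for some $L>0$.

*Proof:* Cover $\Delta$ by finitely many polytopes on which $R$ is affine. It suffices to check the inequality at their vertices. It holds at those with $R=0$, and a large $L$ handles the rest. ∎

We now define the quantities in the solution under Assumption 3. Let $\xi$ denote the increment of the resource, let $\mu(u):=\mathbb E_u\xi$, and set
$$\psi(\lambda):=\max_{u\in\Delta}\{\varphi(u)+\lambda\mu(u)\},\qquad\lambda\ge0 .$$
This is the value of one round when the resource has price $\lambda$. It is convex, has finitely many linear pieces, and tends to infinity. Put $v:=\psi(0)$ and $\kappa:=\min\psi$.

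Choose $0=\lambda_0<\dots<\lambda_K\le\lambda_{K+1}$, with $K\ge0$, so that $[\lambda_K,\lambda_{K+1}]$ is the set of minimizers and the intervals $[\lambda_{k-1},\lambda_k]$, $k\le K$, are the maximal linear pieces before it. Denote their slopes by $-\rho_k$, so that
$$\rho_1>\dots>\rho_K>\rho_{K+1}:=0.$$
We write $*$ for the index $K+1$. Define
$$\delta_k:=\lambda_k-\lambda_{k-1},\qquad R_k(u):=\psi(\lambda_k)-\varphi(u)-\lambda_k\mu(u)\ge0 .$$
Then
$$R_{k-1}(u)-R_k(u)=\delta_k\,(\mu(u)+\rho_k).\tag{2}$$

If $\delta_k>0$, let $Q_k:=\{u:R_{k-1}(u)=R_k(u)=0\}$. This is the set of maximizers at the midpoint of the $k$-th piece, so it is non-empty. By (2), $\mu=-\rho_k$ on $Q_k$. Let $q^k$ attain the *least variance*
$$\sigma_k^2:=\min_{u\in Q_k}\mathbb E_u(\xi+\rho_k)^2 .$$

Let $Q_+:=\{u:R_*(u)=0\}$. It contains a distribution with $\mu>0$, namely a maximizer at an interior point of the piece just to the right of $\lambda_*$. If $\delta_*=0$, let $q^*$ be such a distribution and put $\sigma_*:=0$.

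We call the game *critical* if $\sigma_*>0$. For a critical game, define
$$\theta:=\sup\{\eta\ge0:\ \mathbb E_ue^{-\eta\xi}\le1\text{ for some }u\in Q_+\}.$$
This is the largest Lundberg exponent available in $Q_+$. It is positive, since $Q_+$ contains a distribution with $\mu>0$, and it may be infinite. For a non-critical game put $\theta:=\infty$. The *reserve* is
$$b(\tau):=\frac{\ln\tau}{2\theta},$$
which is $0$ when $\theta=\infty$. When $\theta<\infty$, let $\Lambda(u):=\mathbb E_ue^{-\theta\xi}-1$.

**Lemma 3:** In a critical game there is $q^+\in Q_+$ with $\mu(q^+)>0$ such that the following hold.

1) If $\theta=\infty$, then $q^+$ is feasible at every $s\ge0$.
2) If $\theta<\infty$, then $\Lambda(q^+)=0$, $\Lambda\ge0$ on $Q_+$, and $c_+:=\min_{Q_+}(\Lambda+\theta\mu)>0$.

*Proof:* No $u\in Q_+$ has $\xi=0$ almost surely. Otherwise (2) would give $u\in Q_*$, and hence $\sigma_*=0$. Therefore
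$$\mathbb E_ue^{-\eta\xi}-1+\eta\mu(u)>0\qquad(u\in Q_+,\ \eta>0).\tag{3}$$
For $0<\eta<\theta$, the compact sets $\{u\in Q_+:\mathbb E_ue^{-\eta\xi}\le1\}$ are decreasing by convexity in $\eta$, and non-empty. Take $q^+$ in their intersection. By (3), $\mu(q^+)>0$.

If $\theta=\infty$, letting $\eta\to\infty$ shows that $\xi\ge0$ almost surely under $q^+$. If $\theta<\infty$, continuity gives $\Lambda(q^+)\le0$, while $\Lambda(u)<0$ for some $u\in Q_+$ would contradict the definition of $\theta$. Finally, $c_+>0$ by (3) and compactness. ∎

## III. Optimality Results: Arbitrary $M$

Under Assumption 1, a *pattern* is a distribution $x/\|x\|_1$ on $[n]$, where $x$ is a vertex of
$$\Pi:=\{x\in\mathbb R_+^n:\hat Mx\ge\mathbf 1\}.$$
There are finitely many patterns, and they depend only on $\hat M$. Below, $Z$ is a standard normal variable.

**Theorem 1:**

1) Under Assumption 1, there is an exactly optimal adversary that, at every state, either idles or plays a pattern. If Assumption 2 also holds, it can be chosen to play a pattern whenever $s_t\in\mathcal S_t$.

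2) Under Assumption 3, let $M$ be any real matrix and define
$$\begin{aligned}\Phi(s,T):=vT&-\sum_{k=1}^K\delta_k\,\mathbb E\big(\rho_kT+\sigma_k\sqrt T\,Z-s\big)^+\\&-\delta_*\,\mathbb E\Big(\sigma_*\sqrt T\,|Z|+\frac{\ln T}{2\theta}-s\Big)^+.\end{aligned}\tag{4}$$
There is a constant $C$, depending only on $M$ and the laws of the $\xi_j$, such that
$$|V(s,T)-\Phi(s,T)|\le C\qquad\text{for all }s\ge0,\ T\ge1 .$$
More precisely, the following hold from every initial level $s$.

   (a) The $\overline U$-strategy, for the explicit function $\overline U$ of Section III-B, holds the expected loss to at most $\Phi(s,T)+C$. Its last move is arbitrary.

   (b) The following adversary forces at least $\Phi(s,T)-C$. At state $(s_t,\tau)$ it selects the $k\in\{1,\dots,K+1\}$ for which $\rho_k$ is nearest to $s_t/\tau$, and proposes $q^k$. If the game is critical, $k=*$ and $s_t<b(\tau)+1$, it proposes $q^+$ instead. It plays the proposal if feasible, and idles otherwise.

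Each expectation in (4) is a Gaussian estimate of how far the random walk induced by i.i.d. play of $q^k$ would overdraw the resource. The single walk of [1] is thus replaced by one walk for each interval of prices, weighted by the length of that interval.

### A. Exact characterization

Write $V_t(s):=V(s,T-t+1)$. Raising $s$ enlarges the feasible set and does not lower any successor state. By backward induction, $V_t$ is therefore non-decreasing.

**Lemma 4:** Under Assumption 1, $V_t(s)$ is the maximum of
$$F(u):=\varphi(u)+\sum_ju_jV_{t+1}(f_t(s,j))$$
over $u^0$ and the feasible patterns.

*Proof:* We know that $V_t(s)$ is the maximum of $F$ over all feasible $u$. Fix such a $u$ and let $a=\varphi(u)$. By monotonicity, moving mass to the null action does not decrease the sum in $F$. This settles the case $a=0$.

If $a>0$, then $(u_1,\dots,u_n)/a\in\Pi$. The recession cone of $\Pi$ is $\mathbb R^n_+$, so this vector dominates a convex combination $\sum_x\beta_xx$ of vertices. Give weight $a\beta_x\|x\|_1$ to the pattern of $x$, and the remaining weight to $u^0$. The resulting mixture arises from $u$ by moving mass to the null action, so all patterns used are feasible. Since $\varphi(x/\|x\|_1)\ge1/\|x\|_1$, the weighted average of $\varphi$ over the components is at least $a$. Hence the weighted average of $F$ over the components is at least $F(u)$. ∎

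*Proof of Theorem 1, part 1:* Lemma 4 gives the first claim. We prove the second by backward induction. At $t=T$ it holds because patterns have $\varphi>0$.

Let $t<T$ and $s\in\mathcal S_t$. Then $f_t(s,0)\in\mathcal S_{t+1}$, so some pattern $q$ is optimal there. Hence
$$\begin{aligned}F(u^0)&=\varphi(q)+\sum_jq_jV_{t+2}\big(f_{t+1}(f_t(s,0),j)\big)\\&\le\varphi(q)+\sum_jq_jV_{t+2}\big(f_{t+1}(f_t(s,j),0)\big)\le F(q).\end{aligned}$$
The first inequality uses Assumption 2. The second holds because the adversary may idle in round $t+1$. Thus a best pattern is at least as good as idling. ∎

For $\hat M=\mathrm{diag}(c_1,\dots,c_n)$, the only vertex of $\Pi$ is $(1/c_j)_j$, and we recover both parts of [1, Theorem 1]. We need no perturbation, no strict monotonicity, and no attack that leads back into $\mathcal S_{t+1}$. The commutation identity, which the appendix of [1] applies to an attack and the null action, is relaxed to an inequality.

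**Example.** For a battery of capacity $\bar s$, let $f_t(s,j)=\min\{\bar s,\,s+\gamma-d_j\}$ on $[0,\bar s]$, with $d_j\ge d_0=0$ and $\gamma\ge0$. Attacking and then idling leaves $\min\{\bar s,\,s+2\gamma-d_j\}$. The opposite order leaves at most this much, and sometimes less. Commutation fails, but Assumption 2 holds.

### B. Characterization under additive replenishment

We modify $\Phi$ by bounded terms until Lemma 1 applies with $\epsilon_\tau=O(\tau^{-3/2})$. All $O(\cdot)$ and $o(\cdot)$ terms refer to $\tau\to\infty$. They are uniform in the resource level and in $u$, but may depend on the game and on the fixed parameters introduced below.

Let $g$ be the standard normal density, and put
$$G(y):=\mathbb P(Z>y),\qquad h(y):=\mathbb E(Z-y)^+,\qquad\chi(y):=(3+y^2)g(y).$$
For $\sigma>0$ and real $A,B$, define
$$P(z,\tau):=\sigma\sqrt\tau\,h(y)+A\chi(y)+BG(y),\qquad y=\frac z{\sigma\sqrt\tau}.$$
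We have $h=g-yG$, $h'=-G$, $\chi'=-(y+y^3)g$ and $\chi''=(y^4-2y^2-1)g$. Writing partial derivatives as subscripts, we get
$$-P_z=G(y)+\frac{B+A(y+y^3)}{\sigma\sqrt\tau}\,g(y),\tag{5}$$
$$P_{zz}=\frac{g(y)}{\sigma\sqrt\tau}\Big(1+\frac{A(y^4-2y^2-1)+By}{\sigma\sqrt\tau}\Big),\tag{6}$$
$$P_\tau=\frac{\sigma^2}2P_{zz}+\frac{A(1+3y^2)g(y)}{2\tau}.\tag{7}$$

The ratio $G(|y|)(1+|y|)/g(y)$ is bounded away from zero. Hence, uniformly for $|y|\le\ln\tau$,
$$-P_z=G(y)+o(G(|y|)),\qquad P_{zz}=(1+o(1))\frac{g(y)}{\sigma\sqrt\tau}=o(G(|y|)).\tag{8}$$
Uniformly for $|y|>\ln\tau$, Gaussian decay gives
$$-P_z=\mathbf 1(y<0)+O(\tau^{-2}),\qquad P_{zz}=O(\tau^{-2}).\tag{9}$$

Discretization errors of order $1/\tau$ would add up to a logarithm. The term $A\chi$ gives them a known sign.

**Lemma 5:** Let $|A|\ge2(1+\sigma^{-2}+2/\theta)$. Let $\zeta$ be a random variable with $|\zeta|\le2$. Let $0\le\nu\le1/(\theta\tau)$, with $\nu=0$ if $z<0$. Then
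$$\mathbb EP(z+\zeta+\nu,\tau-1)-P(z,\tau)=P_z\,\mathbb E\zeta+\tfrac12P_{zz}(\mathbb E\zeta^2-\sigma^2)-\Omega+O(\tau^{-3/2}),$$
where $A\Omega\ge0$.

*Proof:* For $i+j\ge1$, the derivative $\partial_z^i\partial_\tau^j$ of $\sigma\sqrt\tau h(y)$ is $O(\tau^{(1-i-2j)/2})$, uniformly in $z$. The same derivative of $A\chi+BG$ is $O(\tau^{-(i+2j)/2})$. By Taylor's formula, the difference before taking expectations equals
$$\zeta P_z+\tfrac12\zeta^2P_{zz}-P_\tau+\big[\nu P_z+\tfrac16\zeta^3P_{zzz}-\zeta P_{z\tau}\big]+O(\tau^{-3/2}).$$
Up to $O(\tau^{-3/2})$, the bracket equals
$$-\nu G(y)-\frac{\zeta^3yg(y)}{6\sigma^2\tau}+\frac{\zeta yg(y)}{2\tau}.$$
We have $G\le2g$ on $[0,\infty)$ and $3|y|\le1+3y^2$. So this expression is at most $(1+\sigma^{-2}+2/\theta)(1+3y^2)g(y)/\tau$ in absolute value. It is therefore dominated by the last term of (7), and substituting (7) proves the lemma. ∎

**The potentials.** For $k\le K$, let $P^k$ be $P$ with $\sigma=\sigma_k$ and $B=0$. If $\sigma_k=0$, let $P^k(z,\tau):=(-z)^+$ instead. In a critical game, use $P$ with $\sigma=\sigma_*$ to define
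$$N(z,\tau):=\begin{cases}2P(z,\tau),&z\ge0,\\ 2P(0,\tau)-(1+B'/\sqrt\tau)\,z,&z<0,\end{cases}\qquad B':=\frac{B\sqrt{2/\pi}}{\sigma_*}.$$
By (5), the second line is the tangent to the first at $z=0$. In a non-critical game let $N:=0$. Both players' potentials have the form
$$U(s,\tau)=v\tau-\sum_{k=1}^K\delta_kP^k(s-\rho_k\tau,\tau)-\delta_*N(s-b(\tau)+b_0,\tau)-J(s,\tau).\tag{10}$$

Fix $A_0>0$ with $A_0\ge2(1+\sigma_k^{-2}+2/\theta)$ for every $k\le K+1$ such that $\sigma_k>0$. By Lemmas 2 and 3, fix $L>0$ such that, for these $k$ and all $u\in\Delta$,
$$\mathbb E_u(\xi+\rho_k)^2-\sigma_k^2\ge-L\,(R_{k-1}(u)+R_k(u)),\tag{11}$$
and such that, if $\theta<\infty$,
$$\Lambda\ge-LR_*,\qquad\Lambda+\theta\mu\ge c_+-LR_*\qquad\text{on }\Delta.\tag{12}$$

The user's potential $\overline U$ has $A=-A_0$ and the following parameters.

- In a non-critical game, $J=0$.
- In a critical game with $\theta=\infty$, $J=0$, $B=-\delta_*L$ and $b_0=1$.
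- If $\theta<\infty$, then $J=e^{-\theta s}/L$. Choose $B\le-\delta_*L$, and then $b_0\ge1$, so that
$$c_+|B'|\ge5\theta/\sigma_*,\qquad e^{\theta(b_0-1)}\ge L\delta_*|B'|/\theta.\tag{13}$$

The adversary's potential $\underline U$ has $A=A_0$, $b_0=0$ and the following parameters.

- In a non-critical game, $J=He^{-\eta s}$, where $\eta>0$ satisfies $\mathbb E_{q^*}e^{-\eta\xi}\le1$. Such an $\eta$ exists because, under $q^*$, either $\mu>0$ or $\xi=0$ almost surely.
- In a critical game with $\theta=\infty$, $J=0$ and $H=0$.
- If $\theta<\infty$, then $J=H(e^{-\theta s}-\tau^{-1/2})^+$ and $\eta=\theta$.

In the first and third cases, $H$ is defined by the first equation below. In a critical game, $B$ is defined by the second:
$$He^{-\eta}(1-\mathbb Ee^{-\eta\xi_0})=1+R_K(u^0),\qquad\delta_*B'\mu(q^+)=5\delta_*/\sigma_*+H.\tag{14}$$

Let $\hat u$ be the choice of the adversary in Theorem 1(2b). Our goal is to show that, at all states with $\tau$ large,
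$$\Gamma_{\overline U}(u)\le O(\tau^{-3/2})\ \text{ for all feasible }u,\qquad\Gamma_{\underline U}(\hat u)\ge-O(\tau^{-3/2}).\tag{15}$$

Say that $(s,\tau)$ lies in *sector* $k$ if that adversary selects $k$ there, with ties broken by a fixed rule. In sector $k$, for some fixed $c>0$, we have $s-\rho_l\tau\le-c\tau$ for $l<k$ and $s-\rho_l\tau\ge c\tau$ for $l>k$. For large $\tau$, the same holds with $c/2$ at every successor state.

Since $h(y)=-y+h(-y)$, at all these states $P^l=\rho_l\tau-s+O(\tau^{-2})$ for $l<k$, and $P^l=O(\tau^{-2})$ for $k<l\le K$. If $k\le K$, then $N$ and $J$ are also $O(\tau^{-2})$. Moreover,
$$v\tau-\sum_{l<k}\delta_l(\rho_l\tau-s)=\psi(\lambda_{k-1})\tau+\lambda_{k-1}s .$$
Write $\mathcal D$ for the expected one-round change, under $u$, of a term of (10). We obtain
$$\Gamma_U(u)=\begin{cases}-R_{k-1}(u)-\delta_k\mathcal DP^k+O(\tau^{-2})&\text{in sector }k\le K,\\-R_K(u)-\delta_*\mathcal DN-\mathcal DJ+O(\tau^{-2})&\text{in sector }*.\end{cases}\tag{16}$$

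**Lemma 6:** The bounds (15) hold in every sector $k\le K$.

*Proof:* For large $\tau$ we have $s\ge1$, so $\hat u=q^k$. The argument $z=s-\rho_k\tau$ moves by $\zeta=\xi+\rho_k$, and $|\zeta|\le2$.

Suppose $\sigma_k>0$, and put $p=-P^k_z$. By (16), (2) and Lemma 5 with $\nu=0$,
$$\Gamma_U(u)=-(1-p)R_{k-1}-pR_k-\tfrac12\delta_kP^k_{zz}(\mathbb E_u\zeta^2-\sigma_k^2)+\delta_k\Omega+O(\tau^{-3/2}).$$
For $\underline U$ and $u=q^k$, the first three terms vanish and $\Omega\ge0$.

For $\overline U$ we have $\Omega\le0$. If $|y|\le\ln\tau$, then (8) gives $\min\{p,1-p\}\ge\frac12\delta_kLP^k_{zz}\ge0$ for large $\tau$. By (11), the first three terms then have a non-positive sum. If $|y|>\ln\tau$, their sum is at most $O(\tau^{-2})$ by (9).

Now suppose $\sigma_k=0$, and put $p=\mathbf 1(z<0)$. Convexity gives $\mathcal DP^k\ge-p\,\mathbb E_u\zeta$. Hence $\Gamma_U(u)\le-(1-p)R_{k-1}-pR_k+O(\tau^{-2})$, which gives the user's bound. Under $q^k$ we have $\zeta=0$ almost surely, so $\Gamma_U(q^k)=O(\tau^{-2})$. ∎

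**Lemma 7:** The bounds (15) hold in sector $*$.

This is the sector in which the resource can run out, and it is the source of the logarithm. The proof is in the appendix.

*Proof of Theorem 1, part 2:* We first check that both potentials are within a constant of $\Phi$ for all $s\ge0$ and $\tau\ge1$. The functions $\chi$, $G$ and $J$ are bounded, and $\sigma\sqrt\tau h(y)=\mathbb E(\sigma\sqrt\tau Z-z)^+$. This handles every term except $N$. We also have
$$\mathbb E(\sigma_*\sqrt\tau|Z|-z)^+=\begin{cases}2\sigma_*\sqrt\tau\,h(y),&z\ge0,\\2\sigma_*\sqrt\tau\,h(0)-z,&z<0.\end{cases}$$
For $z\ge-b(\tau)$, this differs from $N$ by at most $2|A|\max\chi+|B|+|B'|b(\tau)/\sqrt\tau$, which is bounded. The shift by $b_0$ changes the expectation by at most $b_0$.

By Lemmas 6 and 7, (15) holds at all states with $\tau>\tau_0$, where $\tau_0$ depends only on the game. Since $\sum_\tau\tau^{-3/2}<\infty$ and $\Phi(\cdot,\tau_0)$ is bounded on $[0,\infty)$, Lemma 1 gives (a) and (b) for $T\ge\tau_0$. For $T<\tau_0$, all quantities involved are bounded. Finally, $V(s,T)$ lies between the guarantees in (a) and (b). ∎

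### C. Asymptotics

LP duality gives $\kappa=\max\{\varphi(u):\mu(u)\ge0\}$. Evaluating (4), and using $v-\sum_{k\le K}\delta_k\rho_k=\kappa$, we obtain the following.

**Corollary 1:** Let Assumption 3 hold. For fixed $s$,
$$V(s,T)=\kappa T-\delta_*\sigma_*\sqrt{\frac{2T}\pi}-\frac{\delta_*}{2\theta}\ln T+O(1).$$
For $k\le K$,
$$V(\rho_kT,T)=\big(\psi(\lambda_k)+\lambda_k\rho_k\big)T-\delta_k\sigma_k\sqrt{\frac T{2\pi}}+O(1).$$

For a non-critical game the first formula reads $\kappa T+O(1)$, in agreement with the constant gap of [8]. The second shows that even such a game has a square-root correction at certain initial levels, provided some $\sigma_k>0$.

Consider the diagonal model with $\xi_j=\gamma-d_j$ and $d_j>0$ for $j\in[n]$. Let $q$ be its unique pattern and $\bar d=\sum_jq_jd_j$. Then
$$\psi(\lambda)=\max\{v+\lambda(\gamma-\bar d),\ \lambda\gamma\},\qquad\kappa=v\min\{1,\gamma/\bar d\}.$$
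(The rate in [1, Sec. III-C] is $n$ times larger, because it charges $c_j$ for every attack whether or not the attack hits.) If this game is critical, then $u^0\in Q_+$, so $\theta=\infty$. The logarithm therefore never appears in this model.

## IV. Extension and Open Problems

### A. The gain formulation

Since $M$ may have any sign, Theorem 1(2) covers gains. Let channel $i$ deliver $r_i>0$ unless it is jammed, so that $M_{ij}=-r_i\mathbf 1(i\ne j)$, and let every attack cost $d$. Holding the user's expected gain to $\ell$ requires $u_i\ge1-\ell/r_i$ for all $i$. The adversarial channel capacity proposed in [1, Sec. IV-B] is therefore the water level $\ell$ that solves
$$a(\ell):=\sum_i(1-\ell/r_i)^+=\min\{1,\gamma/d\}.$$

All three terms of Corollary 1 occur already with three channels. Take $r=(15,12,10)$, $\gamma=1$ and $d=2$. The attack probability $a(\ell)$ equals $1,\frac12,\frac15,0$ at $\ell=8,10,12,15$, and $\mu=1-2a$. Hence
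$$\psi(\lambda)=\max\{-8-\lambda,\ -10,\ -12+\tfrac35\lambda,\ -15+\lambda\}.$$
The minimizers form the interval $[2,\frac{10}3]$, so $\delta_*=\frac43$. Since $\xi=\pm1$, we have $\sigma_*=1$. The attack probabilities in $Q_+$ fill $[\frac15,\frac12]$, and attack probability $a$ has Lundberg exponent $\ln\frac{1-a}a$. Thus $\theta=\ln4$. For a fixed initial resource, the largest expected throughput the user can guarantee is
$$10\,T+\frac43\sqrt{\frac{2T}\pi}+\frac13\log_2T+O(1).$$

### B. Remaining questions

Theorem 1(2) does not identify the bounded remainder, and we have not bounded $C$ uniformly over games. It also assumes one resource, unlimited storage and time-invariant increments. With several resources, the prices no longer lie on a line, and we do not know an analogue of (4).

## V. Concluding Remark

Under additive replenishment, the jamming game with an arbitrary matrix is solved, up to a constant, by a one-parameter family of one-shot games. Their values give the linear term, the least variances of their optimal strategies give the square-root terms, and a Lundberg exponent gives the logarithmic term. The i.i.d. jammer of [1] is the case in which a single attack pattern suffices.

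## Appendix

*Proof of Lemma 7:* Throughout, $(s,\tau)$ lies in sector $*$ and $\tau$ is large.

**Case 1: the game is not critical.** Here $N=0$. For the user, (16) gives $\Gamma_{\overline U}(u)=-R_K(u)+O(\tau^{-2})$, as required. For the adversary,
$$\Gamma_{\underline U}(u)=-R_K(u)+He^{-\eta s}(1-\mathbb E_ue^{-\eta\xi})+O(\tau^{-2}).$$
If $\hat u=q^*$, the first term vanishes and the second is non-negative. Otherwise $s<1$ and $\hat u=u^0$, and the two terms sum to at least $1$ by (14).

From now on the game is critical. Write $\sigma=\sigma_*\le1$, $\delta=\delta_*$ and $z=s-b(\tau)+b_0$. The next value of $z$ is $z+\xi+\nu$, where
$$0\le\nu=b(\tau)-b(\tau-1)\le\frac1{\theta\tau}.$$

**Case 2: $z\ge1$.** The next value of $z$ is non-negative, so $N=2P$ at both states. Put $p=-2P_z$. By (16), (2) and Lemma 5,
$$\Gamma_U(u)=-(1-p)R_K-pR_*-\delta P_{zz}(\mathbb E_u\xi^2-\sigma^2)+2\delta\Omega-\mathcal DJ+O(\tau^{-3/2}).\tag{17}$$

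*Adversary.* We have $s\ge b(\tau)+1\ge1$, so $\hat u=q^*$ and the first three terms vanish. The function $J$ vanishes wherever $z\ge0$, so $\mathcal DJ=0$. Since $\Omega\ge0$, the bound follows.

*User.* Let $\epsilon=e^{-\theta s}$ if $\theta<\infty$, and $\epsilon=0$ otherwise. Then $-\mathcal DJ\le\epsilon R_*(u)$ by (12), and $\Omega\le0$. For finite $\theta$,
$$\epsilon=e^{\theta b_0}\,\tau^{-1/2}\,e^{-\theta\sigma\sqrt\tau\,y}.\tag{18}$$

If $y>\ln\tau$, then $p$, $P_{zz}$ and $\epsilon$ are $O(\tau^{-2})$ by (9) and (18), and (17) gives the bound.

If $0\le y\le\ln\tau$, then $P_{zz}>0$, and (11) gives
$$\Gamma_{\overline U}(u)\le-(1-p-\delta LP_{zz})R_K-(p-\delta LP_{zz}-\epsilon)R_*+O(\tau^{-3/2}).$$
It remains to show that both coefficients in parentheses are non-negative. Since $2G(y)\le1$, $A<0$ and $B\le-\delta L$, (5) and (8) give
$$1-p\ge\frac{2\delta L\,g(y)}{\sigma\sqrt\tau}\ge\delta LP_{zz}.$$
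For the second coefficient, (8) gives $p=(2+o(1))G(y)$ and $P_{zz}=o(G(y))$. In this range $\theta\sigma\sqrt\tau\,y\ge y^2/2$ when $\theta<\infty$, so (18) gives $\epsilon=O(g(y)/\sqrt\tau)=o(G(y))$. The second coefficient is therefore positive.

**Case 3: $z<1$.** Since $s\ge0$, we have $|z|=O(\ln\tau)$. The next value of $z$ is at most $3$. For $x\le3$,
$$N(x,\tau)=\sigma\sqrt{2\tau/\pi}+6Ag(0)+B-\Big(1+\frac{B'}{\sqrt\tau}\Big)x+\mathrm{err}(x,\tau).$$
The error is zero for $x\le0$. For $0<x\le3$, it equals $x^2P_{zz}(\tilde x,\tau)$ for some $\tilde x\in[0,3]$. Since $9g(0)<4$, (8) shows that the errors at times $\tau$ and $\tau-1$ both lie in $[0,4/(\sigma\sqrt\tau)]$.

In one round, the term $\sigma\sqrt{2\tau/\pi}$ changes by at most $1/(2\sqrt\tau)$. The shift $\nu$ and the change in $B'/\sqrt\tau$ contribute $O(1/\tau)$. Therefore
$$\Big|\mathcal DN+\Big(1+\frac{B'}{\sqrt\tau}\Big)\mu(u)\Big|\le\frac{4/\sigma+1/2+o(1)}{\sqrt\tau}.$$
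By (2), $R_K-\delta\mu=R_*$. Substituting in (16), we find
$$\Gamma_U(u)=-R_*(u)+\frac{\delta\,(B'\mu(u)+\omega)}{\sqrt\tau}-\mathcal DJ,\qquad|\omega|\le\frac5\sigma.\tag{19}$$
The parameters of the potential affect only how large $\tau$ must be for (19) to hold. They do not affect the bound $5/\sigma$, so the choices (13) and (14) are not circular.

*Adversary.* The proposal is $q^+$. If $\theta=\infty$, it is feasible and $J=0$, so (14) and (19) give $\Gamma_{\underline U}(q^+)\ge0$.

If $\theta<\infty$, then $He^{-\theta s}-H/\sqrt\tau\le J(s,\tau)\le He^{-\theta s}$. Hence
$$\mathcal DJ\le He^{-\theta s}\Lambda(u)+H/\sqrt\tau .$$
When $q^+$ is feasible, $R_*(q^+)=\Lambda(q^+)=0$, and (14) and (19) again give $\Gamma_{\underline U}(q^+)\ge0$. Otherwise $s<1$ and $\hat u=u^0$. By (2), $R_*(u^0)\le R_K(u^0)$. Thus
$$\Gamma_{\underline U}(u^0)\ge-R_K(u^0)+He^{-\theta}(1-\mathbb Ee^{-\theta\xi_0})-O(\tau^{-1/2})=1-O(\tau^{-1/2})\ge0 .$$

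*User.* If $\theta=\infty$, then $z=s+1\ge1$, so this case does not occur. Let $\theta<\infty$, and put
$$\alpha:=\frac{e^{-\theta s}}L,\qquad\alpha_0:=\frac{\delta|B'|}{\theta\sqrt\tau}.$$
Then $\mathcal DJ=\alpha\Lambda(u)$, and $\alpha L\le1$ because $s\ge0$. Since $z<1$, (13) gives
$$\alpha\ge\frac{e^{\theta(b_0-1)}}{L\sqrt\tau}\ge\alpha_0 .$$
Using $B'<0$ in (19), then (12), and finally (13), we obtain
$$\begin{aligned}-\Gamma_{\overline U}(u)&\ge R_*+\alpha_0(\theta\mu+\Lambda)+(\alpha-\alpha_0)\Lambda-\frac{5\delta}{\sigma\sqrt\tau}\\&\ge(1-\alpha L)R_*+\alpha_0c_+-\frac{5\delta}{\sigma\sqrt\tau}\ \ge\ 0 .\end{aligned}$$
This proves (15) in all cases. ∎
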